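# How Much Collinearity Can e-values Tolerate? A Sharp Threshold for Model Ordering and NP-Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

The e-value of a submodel is the mean depth of its plug-in estimate within the sampling distribution of the full model estimate. Its appeal is that $p+1$ evaluations are meant to identify the best of $2^p$ models. We determine how much collinearity this shortcut tolerates. The answer is a threshold on the condition number of the asymptotic covariance matrix: $3+2\sqrt2$ for Mahalanobis and projection depth, and $5+2\sqrt6$ for halfspace depth. Up to the threshold, in every dimension, e-values rank nested adequate models by parsimony and the shortcut finds the true model. Arbitrarily little above it, deciding whether the true model maximizes the e-value is coNP-hard. Maximization is then NP-hard to approximate within some constant factor, and within an exponential factor for halfspace depth. If the mean is replaced by the median or a higher quantile, the threshold is $3+2\sqrt2$ for every depth function.

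## 1 Introduction

Best subset selection requires a search through exponentially many models. Majumdar and Chatterjee (2022) proposed a score that appears to remove the search. Given a full model estimate $\hat\theta\in\mathbb R^p$, let $P_S\hat\theta$ be the vector obtained by setting the coordinates outside $S$ to zero. For a depth function $D$, the *e-value* of $S$ is

$$e_n(S)=\mathbb E\,D(P_S\hat\theta,[\hat\theta]),$$

where $[\hat\theta]$ is the sampling distribution of $\hat\theta$. Their Theorem 5.1 asserts that, among nested models containing the true support, smaller models have larger e-values for large $n$. The true model would then be the maximizer, and the following procedure would find it.

> **Algorithm 1** (Majumdar and Chatterjee, 2022). Compute $e_n([p])$ and $e_n([p]\setminus\{j\})$ for each $j\in[p]=\{1,\dots,p\}$. Return those $j$ for which the second number is smaller than the first.

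**How collinearity enters.** Take two features, true parameter $(5,0)^T$, and a Gaussian estimate whose coordinates have correlation $\rho$. With halfspace depth, equation (1) and Lemma 1 below give, for every $n$,

$$e_n(\{1,2\})=\tfrac12\big(1-2^{-1/2}\big)\approx0.146,\qquad e_n(\{1\})=\tfrac1\pi\arctan\sqrt{1-\rho^2}.$$

The true model scores $0.25$ at $\rho=0$, but only $0.131$ at $\rho=0.9$. So the asserted ordering cannot hold for all covariance matrices. Its proof whitens the estimate and treats the coordinate subspaces as unchanged. After whitening, however, $P_S$ is an oblique projection, which can lengthen vectors.

We ask how much collinearity the ordering survives, and whether a better search could find the maximizer once it fails. One constant answers both questions.

| e-value | Algorithm 1 finds the maximizer up to condition number | Beyond this, it is NP-hard to |
|---|---|---|
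| Mean Mahalanobis or projection depth | $3+2\sqrt2\approx5.83$ | approximate the maximum within $1+c$ |
| Mean halfspace depth | $5+2\sqrt6\approx9.90$ | approximate the maximum within $e^{cp}$ |
| Quantile of level $\ge1/2$, any depth | $3+2\sqrt2$ | find a maximizer |

## 2 Related work

The ordering was first stated in Majumdar and Chatterjee (2017). Majumdar et al. (2018) introduced quantile e-values, and quantiles are also among the extensions suggested by Majumdar and Chatterjee (2022). We know of no published work that locates the boundary of the ordering or determines the complexity of maximizing e-values.

Hardness of subset selection is well studied for least squares under a sparsity budget (Natarajan, 1995; Zhang et al., 2014; Foster et al., 2015). Lin et al. (2026) give a conditional lower bound on how the necessary excess sparsity grows with the restricted condition number. Our objective has no sparsity budget, and the change in complexity occurs at an exact numerical constant.

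Several tools come from elsewhere. We use the inequalities of Weyl and Wielandt (Horn and Johnson, 2013) and the expander device of Papadimitriou and Yannakakis (1991). Our auxiliary features are analogous to the mediator qubits of Oliveira and Terhal (2008). Spectral set functions related to ours occur as entropies of Gaussian quantum states, where Camilo et al. (2018) found failures of submodularity.

For quantiles we use the interpolation method of Bock et al. (1987), Székely and Bakirov (2003), and Roosta-Khorasani and Székely (2015). The Schur-convexity results in the first and last of these do not cover the case needed here, which has many $\chi_1^2$ summands and one vanishing weight.

## 3 Preliminaries

**Models and estimators.** Let $S_0$ be the support of the true parameter $\theta_0$. A model $S\subseteq[p]$ is *adequate* if $S\supseteq S_0$. Features outside $S_0$ are *null*. We assume

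$$Y_n=a_n(\hat\theta-\theta_0)\rightsquigarrow Y=V^{1/2}Z,$$

where $a_n\to\infty$, $V$ is positive definite and $Z$ is standard Gaussian. Put $Q=V^{-1}$. Write $\operatorname{cond}(V)$ for the ratio of the extreme eigenvalues of $V$.

**Depth functions.** As in conditions (B1)–(B5) of Majumdar and Chatterjee (2022), we take $D$ to be affine invariant, with $D(\cdot,[Y_n])\to D(\cdot,[Y])$ uniformly. Then $D(x,[Y])=f(x^TQx)$ for a *profile* $f$, assumed continuous and strictly decreasing to zero.

We say that $D$ has *tail exponent* $t\ge0$ if, in all dimensions,

$$f(s)=e^{-ts/2}g(s).$$

Here $g$ is a fixed function that is strictly convex, decreasing to zero and differentiable on $(0,\infty)$, with $-g'(s)\sim c_0s^{-\nu-1}$ as $s\to\infty$ for some $c_0,\nu>0$. With $\varphi,\Phi$ the standard normal density and distribution function, the usual examples are as follows.

- Mahalanobis depth has $t=0$ and $g(s)=(1+s)^{-1}$.
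- Projection depth has $t=0$ and $g(s)=(1+\sqrt s/\Phi^{-1}(3/4))^{-1}$.
- Halfspace depth has $f(s)=\Phi(-\sqrt s)$, so $t=1$ and $g(s)=\int_0^\infty\varphi(y)e^{-y\sqrt s}\,dy$.

## 4 The e-value as a spectral function

By affine invariance,

$$D(P_S\hat\theta,[\hat\theta])=D\big(P_SY_n-a_n(I-P_S)\theta_0,\ [Y_n]\big).$$

The shift is zero if $S$ is adequate and diverges otherwise. Setting $\xi_S=(P_SY)^TQ(P_SY)$, we obtain

$$e_n(S)\to e(S)=\begin{cases}\mathbb Ef(\xi_S),&S\supseteq S_0,\\0,&\text{otherwise.}\end{cases}\tag{1}$$

If $\hat\theta$ is exactly Gaussian with mean $\theta_0$ and covariance proportional to $V$, then $e_n(S)=e(S)$ for adequate $S$.

Bootstrap e-values with resampling scale $\tau_n\to\infty$, $\tau_n=o(a_n)$, have the same limits in probability, provided the rescaled resampling distribution satisfies the assumptions made on $Y_n$. The shift is then $(a_n/\tau_n)(I-P_S)\hat\theta$, which tends to zero or infinity in the same two cases.

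Let $\lambda(S)\in\mathbb R^p$ list, in decreasing order, the squared singular values of $\Pi_S=V^{-1/2}P_SV^{1/2}$. Let $\rho(S)$ be the largest canonical correlation between $Y_S$ and $Y_{S^c}$, taken to be zero if either is empty. For a set $T$ of deleted features, define

$$\Psi_0(T)=\operatorname{tr}(Q_{TT}V_{TT})-2|T|,$$

$$\Psi_t(T)=\log\det(I+tQ_{TT}V_{TT})-2|T|\log(1+t)\qquad(t>0).$$

**Lemma 1.** *Let $T=S^c$.*

*(a) $\xi_S$ is distributed as $\sum_i\lambda_i(S)Z_i^2$. Exactly $|S|$ of the weights are nonzero, these are at least $1$, and $\lambda_1(S)=1/(1-\rho(S)^2)$ for nonempty $S$.*

*(b) If $S\subset S'$ and $d=|S'\setminus S|$, then $\lambda_{i+d}(S)\le\lambda_i(S')$ for all $i\le p-d$, and $\|\lambda(S)-\lambda(S')\|_1\le d(\lambda_1(S)+\lambda_1(S'))$.*

*(c) $\sum_i\lambda_i(S)=p+\Psi_0(T)$. For $t>0$, $\sum_i\log(1+t\lambda_i(S))=p\log(1+t)+\Psi_t(T)$.*

*(d) If $\operatorname{cond}(V)\le K$, then $\rho(S)\le(K-1)/(K+1)$.*

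## 5 Theoretical results

Our first result gives a single condition under which a model beats all models containing it.

**Theorem 1.** *Let $D$ have tail exponent $t$, and let $S\subsetneq S'$ be adequate. If*

$$\rho(S)^2\le\frac{1+t}{2+t},$$

*then $e(S)>e(S')$. Under $\rho(S)^2\le1/2$, the conclusion also holds when $Z$ is any spherically symmetric vector with a density and the profile is strictly convex.*

In linear regression with $t=0$, the condition says that the column spaces of the retained and deleted features meet at an angle of at least $45^\circ$. Collinearity within either group is unrestricted. Now define

$$K_t=\big(\sqrt{2+t}+\sqrt{1+t}\big)^2,\qquad\text{so that}\quad K_0=3+2\sqrt2,\quad K_1=5+2\sqrt6.$$

**Corollary 1.** *Let $D$ have tail exponent $t$, and suppose $\operatorname{cond}(V)\le K_t$, possibly after rescaling the coordinates. Then $e$ strictly decreases along every strictly increasing chain of adequate models. The model $S_0$ is the unique maximizer of $e$, and Algorithm 1 returns it for large $n$.*

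Beyond $K_t$ the ordering can fail. Moreover, unless $\mathrm P=\mathrm{NP}$, no efficient procedure can replace Algorithm 1 as a maximizer, even if it is told the true support.

**Theorem 2.** *Let $D$ have rational tail exponent $t$, and fix $K>K_t$. There is $c>0$ for which the following holds. Given $S_0$ and a rational matrix $V$ with $\operatorname{cond}(V)\le K$, it is NP-hard to distinguish between these cases:*

*(i) $S_0$ is the unique maximizer of $e$;*

*(ii) $\max_Se(S)\ge(1+c)\,e(S_0)$ if $t=0$, or $\max_Se(S)\ge e^{cp}\,e(S_0)$ if $t>0$.*

*It is also NP-hard to find a model whose e-value is within the factor $1+c$, respectively $e^{cp}$, of the maximum.*

Case (i) is what makes maximization of the e-value a consistent selection method. Thus, above the threshold, consistency has no polynomial-time checkable necessary and sufficient condition unless $\mathrm P=\mathrm{NP}$.

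The threshold for the mean depends on the tail of the depth. Quantiles remove this dependence. Let $e^q(S)$ be the $q$-quantile of $f(\xi_S)$ for adequate $S$, and zero otherwise. This is the limit of the $q$-quantile of $D(P_S\hat\theta,[\hat\theta])$.

**Theorem 3.** *Fix $q\in[1/2,1)$. Let $D$ be any depth as in Section 3, not necessarily with a tail exponent.*

*(a) If $S\subsetneq S'$ are adequate and $\rho(S)^2\le1/2$, then $e^q(S)>e^q(S')$. Hence the conclusions of Corollary 1 hold for $e^q$ when $\operatorname{cond}(V)\le3+2\sqrt2$.*

*(b) For each $K>3+2\sqrt2$, finding a maximizer of $e^q$ is NP-hard over inputs with $\operatorname{cond}(V)\le K$.*

## 6 Examples

The following special case allows explicit calculations. Write $\kappa_j=V_{jj}Q_{jj}$ for the variance inflation factor of feature $j$.

**Proposition 1.** *Let $D$ have tail exponent $t$ and $p\ge2$. There is $\kappa^*_p>2+t$ such that, for null $j$, we have $e([p]\setminus\{j\})<e([p])$ exactly when $\kappa_j>\kappa_p^*$. Moreover $\kappa_p^*\to2+t$ as $p\to\infty$.*

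**Autoregressive features.** Consider homoscedastic linear regression with feature correlations $r^{|i-j|}$, $0\le r<1$. The condition number is at most $((1+r)/(1-r))^2$. The whole ordering therefore holds in every dimension for $r\le\sqrt2-1$ under Mahalanobis depth, and for $r\le0.517$ under halfspace depth. Interior features have $\kappa_j=(1+r^2)/(1-r^2)$. For large $p$, Algorithm 1 keeps every interior null feature once $r>1/\sqrt3$, respectively $r>1/\sqrt2$.

Majumdar and Chatterjee (2022) report good results at higher correlations. The resampling formula printed in their Section 4.1 raises the Hessian to the power $-1/2$ rather than $-1$. In this model that makes the resamples asymptotically spherical, which may explain the difference.

**Independent features.** Let the design $X$ have independent standard Gaussian entries, with Gaussian errors and $p/n\to y\in(0,1)$. Compute e-values conditionally on $X$. Each $\kappa_j$ is the ratio of a $\chi_n^2$ variable to a $\chi^2_{n-p+1}$ variable, so $\kappa_j\to1/(1-y)$ in probability, uniformly in $j$.

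With probability tending to one, Algorithm 1 with Mahalanobis depth therefore discards all null features if $y<1/2$ and keeps all of them if $y>1/2$. For halfspace depth the transition is at $y=2/3$.

## 7 Conclusion

The range of condition numbers on which Algorithm 1 always finds the e-value maximizer is also the range on which any polynomial-time algorithm can, unless $\mathrm P=\mathrm{NP}$. The thresholds are uniform over dimensions and covariance matrices, so an individual design above them may still behave well. We leave open the sharp threshold in each fixed dimension, the behavior of quantiles below the median, and the complexity of maximization for random designs.

## References

- Berman, P. and Karpinski, M. (1999). On some tighter inapproximability results. *ICALP*.
- Bock, M. E., Diaconis, P., Huffer, F. W. and Perlman, M. D. (1987). Inequalities for linear combinations of gamma random variables. *Canad. J. Statist.* 15.
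- Camilo, G., Landi, G. T. and Eliëns, S. (2018). On the strong subadditivity of the Rényi entropies for bosonic and fermionic Gaussian states. arXiv:1810.07070.
- Foster, D., Karloff, H. and Thaler, J. (2015). Variable selection is hard. *COLT*.
- Horn, R. A. and Johnson, C. R. (2013). *Matrix Analysis*, 2nd ed. Cambridge University Press.
- Kwapień, S. (1994). A remark on the median and the expectation of convex functions of Gaussian vectors. *Probability in Banach Spaces* 9.
- Lin, H., Mirrokni, V. and Woodruff, D. P. (2026). The condition-number barrier in sparse least squares. arXiv:2608.02588.
- Majumdar, S., Basu, S., McGue, M. and Chatterjee, S. (2018). Simultaneous selection of multiple important single nucleotide polymorphisms in familial genome wide association studies data. arXiv:1802.01141.
- Majumdar, S. and Chatterjee, S. (2017). Fast and general best subset selection using data depth and resampling. arXiv:1706.02429.
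- Majumdar, S. and Chatterjee, S. (2022). Feature selection using e-values. *ICML*; arXiv:2206.05391.
- Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. *SIAM J. Comput.* 24.
- Oliveira, R. and Terhal, B. M. (2008). The complexity of quantum spin systems on a two-dimensional square lattice. *Quantum Inf. Comput.* 8.
- Papadimitriou, C. H. and Yannakakis, M. (1991). Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.* 43.
- Roosta-Khorasani, F. and Székely, G. J. (2015). Schur properties of convolutions of gamma random variables. *Metrika* 78; arXiv:1601.04731.
- Székely, G. J. and Bakirov, N. K. (2003). Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields* 126.
- Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.

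## Appendix A Theoretical proofs

For $w\in[0,\infty)^p$, write $|w|=\sum_iw_i$ and $F(w)=\mathbb Eg(\sum_iw_iZ_i^2)$. Absorbing the exponential into the Gaussian density gives

$$\mathbb Ef\Big(\sum_iw_iZ_i^2\Big)=\prod_i(1+tw_i)^{-1/2}\,F(\tilde w),\qquad\tilde w_i=\frac{w_i}{1+tw_i}.\tag{2}$$

### A.1 Proofs of main results

**Proof of Theorem 1.** If $S$ is empty, then $\xi_S=0$ and the claim is immediate. Otherwise let $s=|S|$, $d=|S'\setminus S|$, $r=\min(d,s)$, and $\xi=\sum_{r<i\le s}\lambda_i(S)Z_i^2$. We claim that, in the stochastic order and with independent summands,

$$\xi_S\ \le\ \xi+(2+t)\chi_r^2,\qquad\xi_{S'}\ \ge\ \xi+\chi_{2r}^2.\tag{3}$$

The first inequality holds because $\lambda_1(S)\le2+t$. For the second, Lemma 1(b) shows that the largest $s-r$ weights of $S'$ dominate those of $\xi$. At least $2r$ nonzero weights remain, and each is at least $1$.

It now suffices to replace $(2+t)\chi^2_1$ by $\chi_2^2$, a total of $r$ times. Condition on the value $x$ of the other summands. Since $1+t(2+t)=(1+t)^2$, the change of measure in (2) gives

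$$\begin{aligned}\mathbb Ef\big(x+(2+t)Z_1^2\big)&=\frac{e^{-tx/2}}{1+t}\,\mathbb Eg\Big(x+\frac{2+t}{(1+t)^2}Z_1^2\Big)\ \ge\ \frac{e^{-tx/2}}{1+t}\,\mathbb Eg\Big(x+\frac{2Z_1^2}{1+t}\Big)\\&>\frac{e^{-tx/2}}{1+t}\,\mathbb Eg\Big(x+\frac{Z_1^2+Z_2^2}{1+t}\Big)\ =\ \mathbb Ef(x+Z_1^2+Z_2^2).\end{aligned}\tag{4}$$

The strict inequality uses strict convexity and the exchangeability of $Z_1,Z_2$.

For spherical $Z$, Lemma 1 is unchanged. The map $w\mapsto\mathbb Ef(\sum w_iZ_i^2)$ is symmetric, decreasing in each coordinate and strictly convex. So the same comparison of weights applies, and each replacement of $(2,0)$ by $(1,1)$ strictly decreases the value. ∎

**Proof of Corollary 1.** Diagonal matrices commute with $P_S$, so rescaling leaves $e$ unchanged. We have $((K_t-1)/(K_t+1))^2=(1+t)/(2+t)$. By Lemma 1(d), Theorem 1 applies to every adequate $S$. Inadequate models have $e=0<e([p])$. The finitely many strict inequalities pass to $e_n$ by (1). ∎

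**Proof of Theorem 2.** We use three lemmas, proved in Section A.2.

**Lemma 2.** *Fix $C\ge1$. Uniformly over $w,w'\in[0,C]^p$ that each have at least $p/2$ entries of size at least $1/C$, as $p\to\infty$,*

$$F(w)=(1+o(1))\,g(|w|),$$

$$F(w)-F(w')\ge|g'(|w'|)|\,\big(|w'|-|w|-o(1)\|w-w'\|_1\big).$$

**Lemma 3.** *There are constants $b,\zeta>0$ with the following property. Consider functions*

$$\phi(R)=\sum_{j\in R}b_j+\sum_{\{i,j\}\subseteq R}b_{ij},\qquad R\subseteq[N],$$

*with rational $|b_j|\le b$ and integers $b_{ij}=b_{ji}$ satisfying $b_{jj}=0$ and $\sum_i|b_{ij}|\le b$. It is NP-hard to distinguish*

*(I) $\phi(R)\ge\zeta|R|$ for all $R$, from*

*(II) $\phi(R)\le-\zeta N$ for some $R$.*

**Lemma 4.** *Fix rational $t\ge0$ and $K>K_t$. From $\phi$ as in Lemma 3 one can construct, in polynomial time, a rational $V$ with $\operatorname{cond}(V)\le K$ and $p=\Theta(N)$, and a set $S_0$ of size $p/2$, with the following property. Put $B=S_0^c$ and*

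$$\Delta(R)=\Psi_t(B\setminus R)-\Psi_t(B),\qquad R\subseteq B.$$

*For a constant $c_1>0$, case (I) gives $\Delta(R)\ge c_1|R|$ for all $R$, and case (II) gives $\Delta(R)\le-c_1p$ for some $R$.*

Take this instance. We may assume $p$ is large, since bounded sizes can be decided directly. Every adequate model is $S=S_0\cup R$ with $R\subseteq B$. By Lemma 1, the vectors $\lambda(S)$ and $\tilde\lambda(S)$ satisfy the hypothesis of Lemma 2, and $\|\lambda(S)-\lambda(S_0)\|_1=O(|R|)$. Also $g(s)\sim(c_0/\nu)s^{-\nu}$.

Suppose $t=0$. Lemma 1(c) gives $|\lambda(S)|-|\lambda(S_0)|=\Delta(R)$. In case (I), Lemma 2 gives, for nonempty $R$,

$$e(S_0)-e(S)\ge|g'(|\lambda(S)|)|\,(c_1-o(1))|R|>0.$$

For all $R$, it also gives

$$\frac{e(S)}{e(S_0)}=(1+o(1))\Big(1+\frac{\Delta(R)}{|\lambda(S_0)|}\Big)^{-\nu}.\tag{5}$$

Since $|\lambda(S_0)|=\Theta(p)$, case (II) yields (ii).

Suppose $t>0$. The map $w\mapsto\tilde w$ is $1$-Lipschitz in each coordinate. So (2), Lemma 1(c) and Lemma 2 give

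$$\log\frac{e(S)}{e(S_0)}=-\frac{\Delta(R)}2+o(1)+O\Big(\frac{|R|}p\Big).\tag{6}$$

In case (I) this is negative for every nonempty $R$. In case (II) it is at least $c_1p/2-O(1)$ for some $R$. This proves the first assertion.

For the second, decrease $c$. In case (II), by (5) or (6), every model within the stated factor of the maximum is adequate and has $\Delta(R)<0$. In case (I) no such model exists. The sign of $\Delta(R)$ is found by comparing two rational numbers. ∎

**Proof of Theorem 3.** We need one more lemma.

**Lemma 5.** *Let $\xi$ be a sum, possibly empty, of independent $\chi_1^2$ variables with weights in $(0,2]$, independent of $Z_1,Z_2$. For $0<x\le\mathbb E\xi+2$,*

$$\mathbb P(\xi+2Z_1^2\le x)>\mathbb P(\xi+Z_1^2+Z_2^2\le x).$$

For adequate $S$, we have $e^q(S)=f(x_S)$, where $x_S$ is the $(1-q)$-quantile of $\xi_S$. The median of a convex function of a Gaussian vector is at most its mean (Kwapień, 1994). Hence the $(1-q)$-quantile of $\xi+Z_1^2+Z_2^2$ lies in the range covered by Lemma 5. Replacing $\chi_2^2$ by $2\chi_1^2$ therefore strictly decreases that quantile.

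For (a), the case $S=\emptyset$ is again immediate. Otherwise use (3) with $t=0$ and make $r$ such replacements. All weights involved are at most $2$, so $x_S<x_{S'}$. The last sentence of (a) follows as in Corollary 1.

For (b), take the instance of Lemma 4 with $t=0$. Chebyshev's inequality gives $x_S=|\lambda(S)|+O(\sqrt p)$, uniformly in $S$. In case (II), every maximizer of $e^q$ thus has $\Delta(R)\le-c_1p+O(\sqrt p)<0$. This is impossible in case (I). ∎

**Proof of Proposition 1.** Applying Lemma 1(a) and (c) with $T=\{j\}$ gives $\lambda([p]\setminus\{j\})=(\kappa_j,1,\dots,1,0)$. The function $\kappa\mapsto\mathbb Ef(\kappa Z_1^2+\chi^2_{p-2})$ is continuous and strictly decreases to zero. By (4), it exceeds $e([p])$ at $\kappa=2+t$. This gives $\kappa_p^*$.

Fix $\kappa>2+t$. If $t>0$, then (2) and Lemma 2 show that the ratio of this function to $e([p])$ tends to $(1+t)/\sqrt{1+t\kappa}<1$. If $t=0$, apply the inequality of Lemma 2 with $w=(1,\dots,1)$ and $w'=(\kappa,1,\dots,1,0)$, for which $|w'|-|w|=\kappa-2>0$. In both cases $\kappa_p^*<\kappa$ for large $p$. ∎

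### A.2 Proofs of auxiliary results

**Proof of Lemma 1.** We have $\xi_S=\|\Pi_SZ\|^2$, so rotation invariance gives its law. The nonzero eigenvalues of $\Pi_S\Pi_S^T$ are those of $Q_{SS}V_{SS}$. Block inversion gives

$$(Q_{SS}V_{SS})^{-1}=I-V_{SS}^{-1}V_{ST}V_{TT}^{-1}V_{TS}.$$

So these eigenvalues are $1/(1-\rho_i^2)$, where the $\rho_i$ are the canonical correlations, padded with zeros. This proves (a).

In particular, $Q_{SS}V_{SS}$ and $Q_{TT}V_{TT}$ have the same eigenvalues above $1$. Their numbers of unit eigenvalues differ by $|S|-|T|=p-2|T|$. This proves (c).

For (b), $\Pi_{S'}-\Pi_S$ has rank $d$. Weyl's inequality for singular values gives $\lambda_{i+d}(S)\le\lambda_i(S')$, and the same with $S$ and $S'$ exchanged. Setting $\lambda_i=0$ for $i>p$, we get

$$\sum_i\big(\lambda_i(S)-\lambda_i(S')\big)_+\le\sum_i\big(\lambda_i(S)-\lambda_{i+d}(S)\big)\le d\lambda_1(S).$$

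Add the symmetric bound.

Wielandt's inequality states that $(x^TVy)^2\le\big(\frac{K-1}{K+1}\big)^2(x^TVx)(y^TVy)$ for orthogonal $x,y$. Taking $x$ and $y$ supported on $S$ and $T$ proves (d). ∎

**Proof of Lemma 2.** Let $\xi=\sum w_iZ_i^2$, so that $\mathbb E\xi=|w|=\Theta(p)$. For fixed $\eta\in(0,1/2)$, Bernstein's inequality shows that the event $|\xi/|w|-1|>\eta$ has exponentially small probability.

The function $g$ is bounded, and convexity gives $|g'(s)|\le g(0)/s$. Since $\xi$ dominates $\chi^2_{\lceil p/2\rceil}/C$, its negative fourth moment is bounded for large $p$. By Hölder's inequality, the exceptional event contributes an exponentially small amount to $\mathbb Eg(\xi)$ and to $\mathbb E[g'(\xi)Z_i^2]$.

Off that event, $g(\xi)/g(|w|)$ and $g'(\xi)/g'(|w|)$ equal $1+O(\eta)+o(1)$. Both denominators decay only polynomially in $p$. Letting $\eta\to0$ gives

$$F(w)\sim g(|w|),\qquad\mathbb E[g'(\xi)Z_i^2]\sim g'(|w|),$$

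uniformly in $w$ and $i$. Finally, put $\xi'=\sum w_i'Z_i^2$ and take expectations in

$$g(\xi)-g(\xi')\ge g'(\xi')\sum_i(w_i-w'_i)Z_i^2.\qquad∎$$

**Proof of Lemma 3.** By Berman and Karpinski (1999), there is $\zeta\in(0,1/2]$ for which the following is NP-hard. Given a multigraph $\mathcal G$ on $[m]$ of maximum degree three and a rational $k\in[0,3m/2]$, distinguish a maximum cut of at most $k-2\zeta m$ from one of at least $k+2\zeta m$.

Construct in polynomial time a bounded-degree expander multigraph $\mathcal X$ on $[m]$ with $\operatorname{cut}_{\mathcal X}(R)\ge\min(|R|,m-|R|)$ for all $R$ (Papadimitriou and Yannakakis, 1991). Let $N=2m$, and regard $R\subseteq[N]$ as a pair $(R_1,R_2)$ of subsets of $[m]$. Define

$$\phi(R)=\frac km|R_2|+4\operatorname{cut}_{\mathcal X}(R_2)+4|R_1\setminus R_2|-\operatorname{cut}_{\mathcal G}(R_1).$$

This has the required form. If the maximum cut is large, take $R_2=[m]$ and an optimal $R_1$ to obtain (II).

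Suppose the maximum cut is small. If $|R_2|\le m/2$, then

$$\phi(R)\ge4|R_1\cup R_2|-3|R_1|\ge|R_1\cup R_2|\ge|R|/2.$$

If $|R_2|>m/2$, the first two terms of $\phi$ sum to at least $k$. So $\phi(R)\ge2\zeta m\ge\zeta|R|$. This gives (I). ∎

**Proof of Lemma 4.** Let $\epsilon>0$ be a small rational constant. Matrix errors are measured in operator norm. Implied constants depend only on $t$ and $b$. For $T\subseteq[N]$, put

$$\psi(T)=\phi([N]\setminus T)-\phi([N])=\sum_{j\in T}h_j+\sum_{\{i,j\}\subseteq T}b_{ij},\qquad h_j=-b_j-\sum_ib_{ij}.$$

We first prescribe $U=V_{BB}$ and $W=Q_{BB}$, which determine $\Psi_t$ on subsets of $B$. We then complete them to a covariance matrix.

*Part 1: the case $t=0$.* Take $B=[N]$ and

$$U_{jj}=1,\qquad W_{jj}=2+\epsilon^2h_j,\qquad U_{ij}=\epsilon\,\mathbf 1\{b_{ij}\ne0\},\qquad W_{ij}=\epsilon b_{ij}/2\quad(i\ne j).$$

Then $\Psi_0(T)=\sum_{i,j\in T}W_{ij}U_{ij}-2|T|=\epsilon^2\psi(T)$. Hence $\Delta(R)=\epsilon^2\phi(R)$, as required.

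*Part 2: the construction for $t>0$.* Negative coefficients $b_{ij}$ will come from direct correlations. Each positive coefficient will come from an extra null feature, called a *mediator*.

Let $\mathcal E$ be the set of pairs $i<j$ with $b_{ij}>0$, and take $B=[N]\sqcup\mathcal E$. Put $L=(1+t)^2$ and $\gamma=\epsilon^2t/(1+2t)$. Choose rational numbers with

$$\alpha_{ij}^2\frac{(L-1)^2}{L^2}=-b_{ij}+O(\gamma)\quad(b_{ij}<0),\qquad\beta_{ij}^2\frac{L-1}{L^2}=b_{ij}+O(\gamma)\quad(b_{ij}>0).$$

Let $A$ be the symmetric $N\times N$ matrix with entries $\alpha_{ij}$ where $b_{ij}<0$, and zero elsewhere. Let $H$ and $J$ be $N\times|\mathcal E|$ matrices. Their columns indexed by the pair $i<j$ have a single nonzero entry: $\beta_{ij}$ in row $i$ of $H$, and $1$ in row $j$ of $J$. All three matrices have bounded row and column sums, hence bounded norm.

Define $\omega_j$ by $1+t\omega_j=L(1+\gamma^2h_j)$, so that $\omega_j=2+t+O(\gamma^2)$. Set

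$$U=\begin{pmatrix}I+\gamma(2HH^T+A)&\epsilon H\\\epsilon H^T&I\end{pmatrix},\qquad W=\begin{pmatrix}\operatorname{diag}(\omega)+\gamma JJ^T&\epsilon J\\\epsilon J^T&2I\end{pmatrix}.$$

Consider

$$M=\begin{pmatrix}U&I\\-I&tW\end{pmatrix},$$

which has two rows and two columns for each feature in $B$. If $M[T]$ is the principal submatrix belonging to $T$, then $\det M[T]=\det(I+tW_{TT}U_{TT})$. Thus

$$\Psi_t(T)=\log\det M[T]-|T|\log L.$$

*Part 3: deleting a mediator always helps.* When grouped by features, $M$ is within $O(\epsilon)$ of a block diagonal matrix whose $2\times2$ blocks have bounded inverses. The block of a mediator has determinant $1+2t$. Taking a Schur complement, for any $T\subseteq B$ and any mediator $k\notin T$ we get

$$\Psi_t(T\cup\{k\})-\Psi_t(T)=\log\frac{1+2t}{(1+t)^2}+O(\epsilon)\le-c_2,\tag{7}$$

for a constant $c_2>0$ and small $\epsilon$.

*Part 4: eliminating the mediators.* The mediator block of $M$ and its inverse are

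$$\begin{pmatrix}I&I\\-I&2tI\end{pmatrix},\qquad\frac1{1+2t}\begin{pmatrix}2tI&-I\\I&I\end{pmatrix}.$$

This block is joined to the rest of $M$ by $\operatorname{diag}(\epsilon H,t\epsilon J)$ and its transpose. Eliminating it subtracts

$$\gamma\begin{pmatrix}2HH^T&-HJ^T\\JH^T&tJJ^T\end{pmatrix}$$

from the rest, and leaves the Schur complement

$$\tilde M=\begin{pmatrix}I+\gamma A&I+\gamma HJ^T\\-I-\gamma JH^T&t\operatorname{diag}(\omega)\end{pmatrix}.$$

So $\det M[T\cup\mathcal E]=(1+2t)^{|\mathcal E|}\det\tilde M[T]$ for $T\subseteq[N]$.

Group $\tilde M$ by features. Its $j$th diagonal block has determinant $L(1+\gamma^2h_j)$ and inverse $G+O(\gamma^2)$, where

$$G=\frac1L\begin{pmatrix}L-1&-1\\1&1\end{pmatrix}.$$

Write $E_{kl}$ for the $2\times2$ matrix units. For $i<j$, the nonzero off-diagonal blocks are:

- $\tilde M_{ij}=\tilde M_{ji}=\gamma\alpha_{ij}E_{11}$, if $b_{ij}<0$;
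- $\tilde M_{ij}=\gamma\beta_{ij}E_{12}$ and $\tilde M_{ji}=-\gamma\beta_{ij}E_{21}$, if $b_{ij}>0$.

In these two cases, $-\operatorname{tr}(G\tilde M_{ji}G\tilde M_{ij})$ equals $-\gamma^2\alpha_{ij}^2G_{11}^2$ and $\gamma^2\beta_{ij}^2G_{11}G_{22}$, respectively. Both are $\gamma^2b_{ij}+O(\gamma^3)$, and the trace is symmetric in $i$ and $j$.

Now let $j\in[N]\setminus T$. The inverse of $\tilde M[T]$ is $\operatorname{diag}(G,\dots,G)+O(\gamma)$. The blocks joining $j$ to $T$ have norm $O(\gamma)$, and at most $b$ of them in each direction are nonzero. One more Schur complement gives

$$\begin{aligned}\log\frac{\det\tilde M[T\cup\{j\}]}{L\det\tilde M[T]}&=\gamma^2h_j-\sum_{i\in T}\operatorname{tr}(G\tilde M_{ji}G\tilde M_{ij})+O(\gamma^3)\\&=\gamma^2\big(\psi(T\cup\{j\})-\psi(T)\big)+O(\gamma^3).\end{aligned}$$

Summing over the elements of $R\subseteq[N]$ yields

$$\Delta(R)=\gamma^2\phi(R)+O(\gamma^3)|R|.$$

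For general $R\subseteq B$, inequality (7) gives $\Delta(R)\ge\Delta(R\cap[N])+c_2|R\cap\mathcal E|$. Choose $\epsilon$ so that the last error term is at most $\gamma^2\zeta|R|/2$ in absolute value. Since $|B|=\Theta(N)$, both claims about $\Delta$ follow.

*Part 5: completing the covariance matrix.* In both constructions, $U=I+O(\epsilon)$ and $W=W_0+O(\epsilon)$, where $W_0$ is diagonal with entries $2+t$ or $2$. Hence $\Gamma=U-W^{-1}$ is positive definite for small $\epsilon$. Choose a rational diagonal matrix $\Omega=(I-W_0^{-1})^{1/2}+O(\epsilon)$. Add $|B|$ true features $S_0$, and set

$$V=\begin{pmatrix}\Omega\Gamma^{-1}\Omega&\Omega\\\Omega&U\end{pmatrix}.$$

The Schur complement of the first block is $U-\Gamma=W^{-1}$. So $V$ is positive definite, $V_{BB}=U$, and $Q_{BB}=W$.

Up to $O(\epsilon)$, the matrix $V$ is a direct sum of $2\times2$ correlation matrices, with correlations $\sqrt{(1+t)/(2+t)}$ or $1/\sqrt2$. That direct sum has condition number $K_t$. Thus $\operatorname{cond}(V)\le K$ for small $\epsilon$, independently of $N$. The construction uses polynomial-time rational linear algebra. ∎

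**Proof of Lemma 5.** For $0\le\delta\le1$, let $\xi_\delta=\xi+(1+\delta)Z_1^2+(1-\delta)Z_2^2$. Its mean $\mu=\mathbb E\xi+2$ does not depend on $\delta$.

Fix $0<\delta<1$, and let $u$ be the density of $\xi+(1+\delta)\chi_3^2+(1-\delta)\chi_3^2$, with independent summands. Write $\mathcal L_\delta(s)=\mathbb Ee^{-s\xi_\delta}$. Then

$$\partial_\delta\frac{\mathcal L_\delta(s)}s=\frac{4\delta s\,\mathcal L_\delta(s)}{(1+2(1+\delta)s)(1+2(1-\delta)s)}.$$

Inverting the Laplace transform gives $\partial_\delta\mathbb P(\xi_\delta\le x)=4\delta\,u'(x)$. It suffices to show that $u'>0$ on $(0,\mu]$.

The function $u$ is the density of a sum $\sum_iw_iZ_i^2$ with at least six terms. Its weights lie in $(0,2]$, are not all equal to $2$, and sum to $\mu+4$. It is continuously differentiable, with $u(0)=0$ and $u'>0$ just to the right of zero. Let $x_0$ be the first positive zero of $u'$.

Let $u_i$ be the convolution of $u$ with the exponential density of mean $2w_i$. Laplace transforms give

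$$xu(x)=\sum_iw_iu_i(x),\qquad u_i+2w_iu_i'=u.$$

Differentiating the first identity at $x_0$ and using the second, we get

$$\sum_i\big(u(x_0)-u_i(x_0)\big)=2u(x_0).$$

Every summand is positive, because $u$ increases on $(0,x_0)$. Therefore

$$(\mu+4-x_0)\,u(x_0)=\sum_iw_i\big(u(x_0)-u_i(x_0)\big)<4u(x_0).$$

Hence $x_0>\mu$. Integrating over $\delta\in(0,1)$ completes the proof. ∎
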